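# Pareto Stationarity of ExcessMTL by Freezing the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

ExcessMTL (He et al., 2024) trains a multi-task model by alternating a multiplicative update of the task weights with a stochastic gradient step. Its main theorem bounds the expected squared norm of the weighted gradient, at the best of $t$ steps, by $6m\sigma\sqrt{B_\ell G/t}$ for $m$ smooth non-convex tasks. The original proof takes four lemmas, largely because the weights and the gradients depend on the same sample. We give a proof in two estimates. With the weights frozen, a round is an ordinary step of stochastic gradient descent (SGD), and the value reached by the round is Lipschitz in the weights. This yields the same bound under weaker requirements. It also covers the Fisher-based scores and the task-specific parameters of the published algorithm. For completeness, we prove the companion theorem for convex losses directly.

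## 1 Introduction

Adaptive weighting methods for multi-task learning often use a mini-batch twice: once to adjust the task weights, and once to form the gradients that those weights multiply. The resulting direction can be biased even when every task gradient is unbiased (Zhou et al., 2022). The standard analysis of SGD then no longer applies.

He et al. (2024) face this difficulty in the Pareto Stationarity theorem for ExcessMTL. They expand the loss along the biased direction and estimate the correlations that appear in the first-order and second-order terms. A separate summation argument handles the change in the objective from round to round.

In this work, we compare function values before expanding anything. We view the weighted excess risk at the end of a round as a function $\psi$ of the weights used in that round. At the old weights, $\psi$ is the outcome of an unbiased SGD step. At the new weights, it is the outcome of the algorithm. One Lipschitz estimate, valid for every sample, connects the two. It accounts for both the bias and the change in the objective.

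We take Pareto Stationarity as the main theorem because it is the one for which He et al. develop their own argument. Their Convergence theorem, for convex losses, is deduced from Nemirovski et al. (2009). We prove both without invoking any convergence result.

## 2 Preliminaries

### 2.1 Excess Risks

There are $m\ge2$ task losses $\ell_i$ with values in $[0,B]$, where $B=B_\ell>0$. The excess risk $\mathcal E_i$ is $\ell_i$ minus its optimal value. It therefore lies in $[0,B]$ and has the same gradient as $\ell_i$. We write $\mathcal E=(\mathcal E_1,\dots,\mathcal E_m)$ and use $\|\cdot\|$ for the Euclidean norm.

A function $f$ on $\mathbb R^d$ is $G$-smooth if its gradient is $G$-Lipschitz. In that case
$$
f(\theta+h)\le f(\theta)+\langle\nabla f(\theta),h\rangle+\tfrac G2\|h\|^2. \tag{1}
$$

### 2.2 Multi-Task Learning

For weights $\alpha$ in the probability simplex $\Delta_m$, let
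$$
\Phi(\alpha,\theta)=\sum_{i=1}^m\alpha_i\mathcal E_i(\theta)\in[0,B].
$$

**Definition 2.1 (Pareto stationary).** A point $\theta$ is Pareto stationary when $\nabla_\theta\Phi(\alpha,\theta)$ vanishes for some $\alpha\in\Delta_m$.

## 3 ExcessMTL with Frozen Weights

Section 3.1 identifies the obstacle, and Section 3.2 recalls the algorithm. Section 3.3 compares the available proof methods. Section 3.4 states the theorems, which are proved in the appendices.

### 3.1 Motivations and Objectives

The quantity to bound is the gradient under the algorithm's own weights,
$$
v_k=\sum_{i=1}^m\alpha_i^{(k)}\nabla\ell_i(\theta^{(k)}).
$$
The weights $\alpha^{(k)}$ are known before the sample of round $k$ is drawn. However, the model moves with $\alpha^{(k+1)}$, which depends on that sample. Our aim is to use unbiasedness only with $\alpha^{(k)}$, and to pass to $\alpha^{(k+1)}$ by a deterministic inequality.

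### 3.2 Algorithm

**Updates.** The algorithm starts from a point $\theta^{(1)}$ and uniform weights $\alpha^{(1)}$. In round $k$, task $i$ supplies a gradient estimate $g_i^{(k)}$ and a score $s_i^{(k)}$, which is its exact or estimated excess risk. The updates are
$$
\alpha_i^{(k+1)}=\frac{\alpha_i^{(k)}\exp(\eta_\alpha s_i^{(k)})}{Z_k},\qquad
\theta^{(k+1)}=\theta^{(k)}-\eta_\theta\sum_i\alpha_i^{(k+1)}g_i^{(k)}, \tag{2}
$$
where $Z_k$ normalizes the weights. We write $\mathbb E_k$ for expectation given everything before round $k$. As in the original proofs, (2) treats all parameters as shared. Appendix C adds task-specific parameters.

**Weight increments.** The main proof needs just one property of the weight update:
$$
\|\alpha^{(k+1)}-\alpha^{(k)}\|_1\le\eta_\alpha\|s^{(k)}\|_\infty. \tag{3}
$$
To see this, write $s=s^{(k)}$ and define $\beta(u)\in\Delta_m$ by $\beta_i(u)\propto\alpha_i^{(k)}e^{us_i}$. Then $\beta_i'=\beta_i(s_i-\langle\beta,s\rangle)$, so $\|\beta'\|_1$ is the mean absolute deviation of $s$ under $\beta$. This is at most the standard deviation, which is at most $\|s\|_\infty$. Integrating over $u\in[0,\eta_\alpha]$ gives (3).

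### 3.3 Conceptual Comparison

**The original proof** (He et al., 2024) centers the random weights at their means, splits the first-order error into three terms, and bounds two of them with separately tuned Young inequalities. A second lemma treats the second moment of the biased direction. A third assembles a descent inequality, and a fourth sums it by parts. We keep their potential $\Phi(\alpha^{(k)},\theta^{(k)})$, but never apply (1) along the biased direction. One Lipschitz estimate then replaces the first, second and fourth lemmas, and the third becomes the usual SGD inequality.

**Double sampling and delayed directions** (Chen et al., 2024; Chayti et al., 2026) control the dependence on the sample through the design of the algorithm. These analyses also use the fact that the weight update is a descent step on the norm of the combined gradient. The weight update of ExcessMTL is not of this kind.

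**Stochastic multi-gradient descent** has a recent short analysis by Chen (2026). It relies on growing batches and on a direction that descends every sampled loss. Neither is available in (2).

We know of no earlier simplification of the stationarity proof for ExcessMTL.

### 3.4 Theoretical Analysis

We begin with convex losses. Here the model step in (2) is followed by projection onto a closed convex set $\Theta\ni\theta^{(1)}$ on which $\|\theta\|\le B_\theta$.

Each round draws an independent copy $\xi_k$ of a sample $\xi$. It uses the scores $s^{(k)}=F(\theta^{(k)};\xi_k)$ and a subgradient $g_i^{(k)}$ of $F_i(\cdot\,;\xi_k)$ at $\theta^{(k)}$. For convex $L$-Lipschitz losses, He et al. take $F_i(\theta;\xi)=m\mathbf 1[\xi=i]\,\mathcal E_i(\theta)$, with $\xi$ a uniformly random task. Both this choice and the exact choice $F=\mathcal E$ satisfy the next theorem's hypotheses.

**Theorem 3.1 (Convergence).** *Suppose (i) $\mathbb EF(\theta;\xi)=\mathcal E(\theta)$, (ii) each $F_i(\cdot\,;\xi)$ is convex, (iii) $\|F(\theta;\xi)\|\le mB$, and (iv) $\|g_i^{(k)}\|\le mL$. Set*
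$$
\eta_\theta=\frac{2B_\theta}{mL\sqrt t},\qquad \eta_\alpha=\frac1{mB}\sqrt{\frac{\log m}{t}},\qquad \bar\theta=\frac1t\sum_{k=1}^t\theta^{(k)}.
$$
*Then*
$$
\mathbb E\max_i\mathcal E_i(\bar\theta)-\min_{\theta\in\Theta}\max_i\mathcal E_i(\theta)\le4m\sqrt{\frac{B_\theta^2L^2+B^2\log m}{t}}. \tag{4}
$$

Since $\Phi(\alpha^{(t)},\bar\theta)\le\max_i\mathcal E_i(\bar\theta)$ and $4<2\sqrt{10}$, this implies the original Convergence theorem. Appendix A gives the proof. We now turn to the main theorem, where $\theta$ ranges over $\mathbb R^d$.

**Theorem 3.2 (Pareto Stationarity).** *Suppose each $\ell_i:\mathbb R^d\to[0,B]$ is $G$-smooth, and that for all $i$ and $k$,*
$$
\mathbb E_kg_i^{(k)}=\nabla\ell_i(\theta^{(k)}),\qquad
\mathbb E_k\|g_i^{(k)}-\nabla\ell_i(\theta^{(k)})\|^2\le\sigma^2,\qquad
\mathbb E_k\|s^{(k)}\|_\infty^2\le S^2. \tag{5}
$$
*Scores and gradients may depend on each other arbitrarily. For $t\ge1$, set*
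$$
\rho=\max\Big\{\sigma\sqrt{\frac{BG}t},\ \frac{2BG}t\Big\},\qquad
\eta_\theta=\frac{2B}{\rho t}=\min\Big\{\frac2\sigma\sqrt{\frac B{Gt}},\ \frac1G\Big\}.
$$
*Then, for every $\eta_\alpha\ge0$,*
$$
\frac1t\sum_{k=1}^t\mathbb E\|v_k\|^2\le3\Big(1+\eta_\alpha S\big(t+\sqrt{mt}\big)\Big)\rho. \tag{6}
$$
*If $\eta_\alpha\le m/(St)$ and $t\ge4BG/\sigma^2$, then*
$$
\min_{k\le t}\mathbb E\Big\|\sum_{i=1}^m\alpha_i^{(k)}\nabla\ell_i(\theta^{(k)})\Big\|^2\le6m\sigma\sqrt{\frac{BG}t}. \tag{7}
$$

Appendix B gives the proof. Inequality (7) is the bound of He et al. Their statement leaves several conditions to its proof, and ours compare with them as follows.

- **Losses and scores.** They use scores in $[0,B]$, so $S=B$. Their Lipschitz hypothesis is not needed. Appendix C gives a value of $S$ for the Fisher-based scores.
- **Noise.** They state a first-moment bound, but their proof uses the variance bound in (5). A first moment does not suffice (Appendix C).
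- **Model step size.** They take $\eta_\theta=(2/\sigma)\sqrt{B/(Gt)}$ and require $\eta_\theta\le1/(Gm)$, that is, $t\ge4m^2BG/\sigma^2$. We use the same step size with a weaker condition on $t$. Some such condition is necessary (Appendix C).
- **Weight step size.** Our range contains every constant $\eta_\alpha$ for which their final inequality yields (7) (Appendix C). Smaller, time-varying step sizes can be absorbed into the scores.

The factor $m$ can also be removed. For $\eta_\alpha\le1/(St)$ and $t\ge m$, the right side of (6) is at most $9\rho$.

## 4 Related Work

**Stochastic multi-objective optimization.** Besides He et al. (2024), the closest work is Zhou et al. (2022), who study the correlation between weights and gradients and reduce it by averaging the weights over time. Inequality (3) is a standard stability property of exponentiated gradient. A version with an extra factor of 2 appears in Chayti et al. (2026, Lemma 4.7).

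**Auxiliary steps in SGD.** Our descent estimate is that of Ghadimi and Lan (2013). Comparing an algorithm with a virtual SGD iterate is familiar from perturbed iterate analysis (Mania et al., 2017). Ward et al. (2019) replace a sample-dependent AdaGrad step size by one determined by the past. Our contribution is to freeze the weights in the objective and in the step together, so that one estimate covers both.

**Convex min-max problems.** Appendix A uses classical tools: regret bounds for solving games (Freund and Schapire, 1999), projected gradient descent (Zinkevich, 2003), and the be-the-leader inequality (Kalai and Vempala, 2005). The form of the bound comes from Nemirovski et al. (2009) through Sagawa et al. (2020). Liu et al. (2026) obtain a better dependence on $m$ when every task is sampled in each round. We claim no new convex rate.

## 5 Conclusion

The stationarity guarantee of ExcessMTL follows from the SGD descent inequality and a Lipschitz estimate in the task weights. The proof uses only the size of the scores, so it applies to any weighting rule with similarly small increments. For the same reason, this guarantee does not by itself show that the excess risks are balanced.

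## A Proof for Convergence

*Proof of Theorem 3.1.* Let $\theta^*$ minimize $\max_i\mathcal E_i$ over $\Theta$, with value $V$, and put $r^{(k)}=F(\theta^*;\xi_k)$.

By (2) and Jensen's inequality,
$$
\frac1{Z_k}=\sum_i\alpha_i^{(k+1)}e^{-\eta_\alpha s_i^{(k)}}\ge e^{-\eta_\alpha\langle\alpha^{(k+1)},s^{(k)}\rangle}.
$$
Also $1\ge\alpha_i^{(t+1)}=e^{\eta_\alpha\sum_ks_i^{(k)}}/(m\prod_kZ_k)$. Taking logarithms gives
$$
\max_i\sum_ks_i^{(k)}\le\frac{\log m}{\eta_\alpha}+\sum_k\langle\alpha^{(k+1)},s^{(k)}\rangle. \tag{8}
$$

Projection does not increase the distance to $\theta^*$, so (ii) and (iv) give
$$
\|\theta^{(k+1)}-\theta^*\|^2\le\|\theta^{(k)}-\theta^*\|^2-2\eta_\theta\langle\alpha^{(k+1)},s^{(k)}-r^{(k)}\rangle+\eta_\theta^2m^2L^2.
$$
Summing over $k$, we obtain
$$
\sum_k\langle\alpha^{(k+1)},s^{(k)}-r^{(k)}\rangle\le\frac{2B_\theta^2}{\eta_\theta}+\frac{\eta_\theta tm^2L^2}2=2mB_\theta L\sqrt t. \tag{9}
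$$

By (3), (i) and (iii),
$$
\mathbb E_k\langle\alpha^{(k+1)},r^{(k)}\rangle\le\langle\alpha^{(k)},\mathcal E(\theta^*)\rangle+\eta_\alpha m^2B^2\le V+\eta_\alpha m^2B^2. \tag{10}
$$

Finally, $M=\sum_k(\mathcal E(\theta^{(k)})-s^{(k)})$ is a sum of martingale differences, so $\mathbb E\|M\|^2\le tm^2B^2$. Convexity gives $t\max_i\mathcal E_i(\bar\theta)\le\max_i\sum_ks_i^{(k)}+\|M\|$. Together with (8)–(10), this yields
$$
\mathbb E\max_i\mathcal E_i(\bar\theta)-V\le\frac m{\sqrt t}\Big(2B_\theta L+2B\sqrt{\log m}+B\Big).
$$
Since $1\le\frac54\sqrt{\log m}$ and $2^2+(13/4)^2<16$, Cauchy–Schwarz gives (4). ∎

The same bound holds if the model step uses $\alpha^{(k)}$, as in simultaneous mirror descent. Then (9) and (10) contain $\alpha^{(k)}$, and the cost $\eta_\alpha m^2B^2$ per round is paid in (8) instead of (10).

## B Proof for Pareto Stationarity

*Proof of Theorem 3.2.* Taking $h=-\nabla\ell_i(\theta)/G$ in (1) gives $0\le B-\|\nabla\ell_i(\theta)\|^2/(2G)$. Hence every loss is Lipschitz with constant $L=\sqrt{2BG}$. Write $\eta=\eta_\theta$, so that $G\eta\le1$ and $G\eta^2\sigma^2\le4B/t$.

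Let $\Phi_k=\Phi(\alpha^{(k)},\theta^{(k)})$. Fix a round $k$, write $g_i=g_i^{(k)}$, and define
$$
\psi(\beta)=\Phi\Big(\beta,\ \theta^{(k)}-\eta\sum_i\beta_ig_i\Big),\qquad\beta\in\Delta_m.
$$
Then $\Phi_{k+1}=\psi(\alpha^{(k+1)})$.

**Frozen weights.** Given the past, $\sum_i\alpha_i^{(k)}g_i$ has mean $v_k$. Its variance is at most $\sigma^2$, by convexity of $\|\cdot\|^2$. Applying (1) to $\Phi(\alpha^{(k)},\cdot)$ gives
$$
\mathbb E_k\psi(\alpha^{(k)})\le\Phi_k-\eta\|v_k\|^2+\frac{G\eta^2}2\big(\|v_k\|^2+\sigma^2\big)\le\Phi_k-\frac\eta2\|v_k\|^2+\frac{2B}t. \tag{11}
$$

**Updated weights.** The function $\Phi$ is $B$-Lipschitz in the weights for $\|\cdot\|_1$, and $L$-Lipschitz in the model. So $\psi$ is $(B+\eta L\gamma)$-Lipschitz for $\|\cdot\|_1$, where
$$
\gamma=\max_i\|g_i\|\le L+\Big(\sum_i\|g_i-\mathbb E_kg_i\|^2\Big)^{1/2}.
$$
By (3), (5) and Cauchy–Schwarz,
$$
\mathbb E_k\big[\psi(\alpha^{(k+1)})-\psi(\alpha^{(k)})\big]\le\eta_\alpha S\big(B+\eta L^2+\eta L\sigma\sqrt m\big)\le3B\eta_\alpha S\big(1+\sqrt{m/t}\big). \tag{12}
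$$
The last step uses $\eta L^2\le2B$ and $\eta L\sigma\le B\sqrt{8/t}$.

Now add (11) and (12), take expectations, and sum over $k\le t$. Since $\Phi_1-\Phi_{t+1}\le B$,
$$
\frac\eta2\sum_{k=1}^t\mathbb E\|v_k\|^2\le3B\Big(1+\eta_\alpha S\big(t+\sqrt{mt}\big)\Big).
$$
This is (6), because $2B/(\eta t)=\rho$.

Under the conditions of (7), we have $\rho=\sigma\sqrt{BG/t}$. If $t\ge4m$, the right side of (6) is at most $3(1+3m/2)\rho\le6m\rho$. If $t<4m$, then $\|v_k\|^2\le2BG\le t\rho\le6m\rho$ directly. ∎

## C More Details and Extensions

The proofs above do not depend on this appendix.

### C.1 The Algorithm as Published

**Fisher-based scores.** Algorithm 1 of He et al. uses the following score, where $j$ runs over coordinates and $0/0=0$:
$$
s_i^{(k)}=\sum_j\frac{(g_{ij}^{(k)})^2}{\big(\sum_{\tau\le k}(g_{ij}^{(\tau)})^2\big)^{1/2}}.
$$
Each denominator is at least $|g_{ij}^{(k)}|$, so $0\le s_i^{(k)}\le\|g_i^{(k)}\|_1\le\sqrt d\,\gamma$. Theorem 3.2 therefore applies with $S=\sqrt d\,(\sqrt{2BG}+\sigma\sqrt m)$.

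**Task-specific parameters.** Let $\ell_i$ depend on $(\theta_{sh},\theta_i)$, with an unbiased gradient estimate $(g_i,q_i)$ of total variance at most $\sigma^2$. The published algorithm moves $\theta_i$ by the unweighted step $-\eta q_i$. Include these moves in the definition of $\psi$. They do not depend on $\beta$, so (12) is unchanged.

For (11), put $\alpha=\alpha^{(k)}$, $\bar g=\sum_i\alpha_ig_i$, and
$$
N=\|\mathbb E_k\bar g\|^2+\sum_i\alpha_i\|\mathbb E_kq_i\|^2.
$$
Convexity of $\|\cdot\|^2$ gives $\operatorname{Var}_k\bar g+\sum_i\alpha_i\operatorname{Var}_kq_i\le\sigma^2$. Applying (1) to each $\mathcal E_i$ with displacement $-\eta(\bar g,q_i)$ and averaging with weights $\alpha_i$, we get
$$
\mathbb E_k\psi(\alpha)\le\Phi_k-\eta N+\frac{G\eta^2}2(N+\sigma^2)\le\Phi_k-\frac\eta2N+\frac{2B}t.
$$
Since $\alpha_i^2\le\alpha_i$, we have $\|v_k\|^2\le N$. The theorem thus holds with the same constants.

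### C.2 The Original Conditions

**Weight step size.** For constant step sizes, the right side of the last inequality in Appendix B of He et al., divided by $t$, is at least
$$
\big(4+2(t-1)\eta_\alpha B\big)\,m\sigma\sqrt{BG/t}.
$$
It can give (7) only if $(t-1)\eta_\alpha B\le1$. For $t\ge2$, this implies our condition $\eta_\alpha\le m/(Bt)$. For $t=1$, the left side of (7) does not depend on $\eta_\alpha$.

Their printed choice satisfies $\eta_\alpha\le\sqrt G/(2Bt)$, which lies in our range whenever $G\le4m^2$. If it falls outside our range, their inequality does not give the constant $6m$ either, and we claim only (6).

**Indexing.** We index the weights as in their Algorithm 1. Their appendix instead gives the index $k$ to the weights used in step $k$. Under that convention, $v_k$ becomes $\tilde v_k=\sum_i\alpha_i^{(k+1)}\nabla\ell_i(\theta^{(k)})$. With $L=\sqrt{2BG}$, inequality (3) gives
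$$
\mathbb E\|\tilde v_k\|^2-\mathbb E\|v_k\|^2\le2L^2\eta_\alpha S\le2\eta_\alpha St\rho.
$$
Suppose $(t-1)\eta_\alpha S\le1$, as their argument requires. For $t\ge4m$, the total coefficient of $\rho$ is at most $3+\frac{13}2\cdot\frac87<6m$. For $t<4m$, the direct bound in Appendix B still applies. Hence (7) holds under this convention too.

**A condition on $t$ is necessary.** Let every task have loss $1+\sin\theta$ on $\mathbb R$, with $\theta^{(1)}=0$, $B=2$ and $G=1$. For exact gradients and $t=1$, the left side of (7) equals $1$, while $\sigma$ may be arbitrarily small.

**A first moment is not enough.** In the same example, fix $t$. In each round, give all tasks the estimate $2t\cos\theta$ with probability $1/(2t)$, and $0$ otherwise. This estimate is unbiased, and its mean absolute error is at most $2$.

With probability at least $1/2$, the model stays at $0$ for all $t$ rounds, whatever the step sizes. The left side of (7) is therefore at least $1/2$, whereas the right side with $\sigma=2$ tends to zero as $t$ grows.
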